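# Steering VSIDS: Deterministic Clause Learning Can Beat Every Proper Natural Refinement of Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Beame, Kautz, and Sabharwal showed that clause learning can outperform every proper natural refinement of resolution when its branching decisions are dictated to it. We prove this separation for deterministic solvers that make their own decisions. Our model has 1UIP learning, phase saving or a fixed phase, and a class of branching heuristics that includes VMTF and VSIDS with any decay factor. Restarts are optional and wait for propagation to finish, glue clauses are kept, and there is no preprocessing. From a resolution refutation of $F$ with $L$ steps we build a formula of polynomial size that has $F$ as a restriction. Every such solver refutes it within $4L+1$ conflicts, provided that four designated variables come first in its initial order and its initial phases are TRUE. These solvers can therefore be exponentially faster than regular resolution, whereas the best previous separation we know for a solver of this kind was from DPLL. With phase saving and polynomial padding, a random initial order and random phases suffice with high probability. We also give an extension that depends only on $F$ and $L$, on which the choice of initial order alone suffices to simulate general resolution.

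## 1. Introduction

Clause learning solvers are the standard tool for deciding the satisfiability of large structured formulas. Their success is usually explained through proof complexity: the DPLL procedure produces tree-like resolution proofs, while learned clauses can be reused, and reuse can shorten a proof exponentially. This explanation concerns the proofs that a solver could find with ideal branching. An actual solver branches by a heuristic such as VSIDS (Moskewicz et al., 2001) or VMTF (Ryan, 2004), which favors the variables involved in recent conflicts. This paper asks how much of the advantage survives when such a heuristic is in charge.

The first main theorem of Beame, Kautz, and Sabharwal (2004) says that clause learning without restarts outperforms, on suitable formulas, every proper refinement of general resolution (RES) that is *natural*, meaning that restricting variables never makes a formula harder. Tree-like, regular, and Davis-Putnam resolution are examples. The proof extends a formula by variables that describe a short refutation. It then uses a special learning scheme and a prescribed branching sequence, which a conflict-driven heuristic has no reason to follow once conflicts begin.

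Later work strengthened this theorem but continued to prescribe the decisions. Hertel, Bacchus, Pitassi, and Van Gelder (2008) and Buss, Hoffmann, and Johannsen (2008) simulated RES without restarts, using extensions that do not depend on the refutation. Beame and Sabharwal (2014) did so for solvers that learn one asserting clause per conflict. Bonet, Buss, and Johannsen (2014) separated clause learning from regular resolution on the guarded graph tautologies. With restarts and ideal decisions no extension is needed (Pipatsrisawat & Darwiche, 2011), and random decisions with frequent restarts suffice for proofs of bounded width (Atserias, Fichte, & Thurley, 2011).

Less is known about deterministic conflict-driven branching. Vinyals (2020) showed that VMTF and versions of VSIDS take exponential time on some formulas with short resolution proofs. In the positive direction, Samar, Vinyals, and Ganesh (2026) recently proved an exponential separation between a deterministic clause learning solver and DPLL. To our knowledge, no solver with such a heuristic has been shown to outperform regular resolution.

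We show that the full theorem of Beame et al. holds for these solvers. We consider the usual 1UIP learning scheme and any heuristic that prefers a variable whose record of conflicts is both longer and more recent than that of another. The solver may propagate in any order, minimize learned clauses, restart once propagation has finished, and delete learned clauses other than glue clauses. Given an $L$-step refutation of $F$, we construct one formula that restricts to $F$ and that all these solvers refute within $4L+1$ conflicts. The initial state must put four designated variables first and have TRUE phases. As a consequence, there are formulas that these solvers refute with $O(R)$ conflicts and that require regular resolution proofs of size $2^{R/(\log R)^{O(1)}}$.

Two further results concern the initial state. First, the extension can be made to depend only on $F$ and $L$, with the refutation encoded in the initial variable order. This gives a counterpart of the second theorem of Beame et al., the simulation of RES, in which no guidance is given after the solver starts. Second, for solvers with phase saving, a padded version of the first construction works for almost all initial orders and phases.

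Our formulas are artificial, as are the proof trace extensions on which they are modeled. The idea of replacing restarts by backjumps on auxiliary variables comes from the work on extensions cited above, particularly Beame and Sabharwal (2014). Vinyals (2020) designed formulas that draw a heuristic away from a short proof, and we use the same sensitivity to keep it on one. The new ingredient is a cascade of conflicts that learns one clause of the proof, returns to decision level zero, and leaves the next decisions at the top of the heuristic's ranking with the correct phases.

## 2. Preliminaries

We treat a CNF formula as a set of clauses and a clause as a set of literals. Clauses contain no complementary literals, a convention that costs nothing in resolution. The empty clause is $\Lambda$, the total length of $F$ is $|F|$, and $F|_\rho$ is $F$ simplified under the partial assignment $\rho$. For a set $Y$ of variables, $\neg Y$ abbreviates $\bigvee_{y\in Y}\neg y$.

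### 2.1 Proof Systems

We write $\mathcal C_S(F)$ for the size of a shortest refutation of $F$ in a proof system $S$. For resolution, size is the number of clauses. The following terms are those of Beame et al. (2004).

**Definition 1.** A system $S$ is *natural* if $\mathcal C_S(F|_\rho)\le \mathcal C_S(F)$ for all $F$ and $\rho$. It is an *$f(n)$-proper refinement* of RES if its proofs are RES proofs and some family $\{F_n\}$ satisfies $\mathcal C_S(F_n)\ge f(n)\cdot\mathcal C_{\mathsf{RES}}(F_n)$.

A resolution proof is *regular* if no path in it resolves twice on one variable. Both RES and regular resolution are natural. Lower bounds for regular resolution also apply to tree-like and Davis-Putnam resolution. Alekhnovich, Johannsen, Pitassi, and Urquhart (2007) separated regular resolution exponentially from RES, and we use the following sharper form.

**Proposition 1 (Urquhart, 2011).** *There are formulas $F_n$ with $R_n=\mathcal C_{\mathsf{RES}}(F_n)\to\infty$ whose regular refutations have size at least $2^{R_n/(\log R_n)^{O(1)}}$.*

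### 2.2 Traces

It is convenient to present refutations in the format of Goldberg and Novikov (2003).

**Definition 2.** A *trace* of $F$ of length $L$ is a sequence $(C_1,\dots,C_L)$ of clauses over the variables of $F$, with $C_L=\Lambda$, such that for each $i$, falsifying $C_i$ and applying unit propagation to $F\cup\{C_1,\dots,C_{i-1}\}$ produces a conflict.

Falsifying a resolvent makes its two premises propagate to a conflict. Hence every unsatisfiable $F$ has a trace of length at most $\mathcal C_{\mathsf{RES}}(F)$. A trace can be lengthened by repeating $\Lambda$.

## 3. A Formal Framework for Conflict-Driven Solvers

This section specifies the solvers to which our results apply. Wherever a choice is left open, the results hold however it is made. They therefore hold for every deterministic implementation of the model.

### 3.1 Propagation, Learning, and Restarts

A solver maintains a sequence of assignments, each of which is a *decision* or is *implied* by a clause called its *reason*. The *level* of an assignment is the number of decisions up to and including it. A clause is *known* if it is initial, or learned and not deleted. It is *unit* if one of its literals is unassigned and all others are false. The solver is *quiet* if no known clause is unit or falsified.

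A solver that is not quiet either satisfies some unit clause or declares a *conflict* on some falsified clause. A conflict at level zero refutes the formula. At any other level the solver computes the *1UIP clause* (Zhang et al., 2001). It starts with the falsified clause and, while at least two literals of the current level remain, resolves with the reason of the one assigned last. Literals of level zero are omitted.

The solver may then *minimize* this clause (Sörensson & Biere, 2009). That is, it may drop a literal $\ell$ of a lower level if every path in the implication graph from a decision to $\neg\ell$ passes through the negation of another literal of the clause. It learns the result, jumps back to the second highest level in it (zero for a unit clause), and asserts the remaining literal.

Decisions and restarts occur only in quiet states, as in MiniSat (Eén & Sörensson, 2003). There is at most one restart before the first conflict and at most one between consecutive conflicts. The restart policy is otherwise arbitrary, and it may never restart.

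A learned clause is a *glue clause* if its literals lay on at most two levels when it was learned (Audemard & Simon, 2009). The solver may delete any learned clause that is neither a glue clause nor a current reason.

### 3.2 Branching Heuristics

Each conflict *bumps* a set of variables. A solver uses one of two rules throughout its run. The *clause rule* bumps the variables of the 1UIP clause, taken before minimization. The *analysis rule* bumps the variables of the falsified clause and of all reasons used to compute the 1UIP clause.

**Definition 3.** A variable $x$ *dominates* $y$ if $x$ has been bumped, and the bumps of $y$ can be mapped one-to-one to bumps of $x$ other than its latest, each to the same or a later conflict.

**Definition 4.** A heuristic with a given *initial order* on the variables is *conflict-driven* if it obeys two rules.

* **(B1)** If no unassigned variable has been bumped, it picks the first unassigned variable in the initial order.
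* **(B2)** It never picks a variable that is dominated by an unassigned variable.

In VSIDS, scores start at zero and the $t$-th conflict adds $w_t$ to the score of each bumped variable, where $0<w_1\le w_2\le\cdots$. A decay factor $\delta\in(0,1]$ corresponds to $w_t=\delta^{-t}$. The heuristic picks an unassigned variable of highest score and breaks ties by the initial order. VMTF keeps a list that starts as the initial order, moves bumped variables to the front in any order, and picks the first unassigned variable. Biere and Fröhlich (2015) compare these and related heuristics.

**Proposition 2.** *VSIDS and VMTF are conflict-driven.*

*Proof.* Rule (B1) is immediate. Suppose that $x$ dominates $y$. Since the weights do not decrease, the VSIDS score of $x$ exceeds that of $y$ by at least the weight of the latest bump of $x$. That bump is also strictly later than every bump of $y$, so $x$ precedes $y$ in the VMTF list. □

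### 3.3 Phases

Every variable has an *initial phase*. With *fixed phases*, a decision always assigns this value. With *phase saving* (Pipatsrisawat & Darwiche, 2007), it assigns the variable's most recent value, or the initial phase if the variable has never had a value.

**Definition 5.** A *standard solver* follows Section 3.1, branches by a conflict-driven heuristic under either bumping rule, and uses fixed phases or phase saving.

We state our results for initial phases TRUE. For a solver whose default is FALSE, negate all literals in the constructed formulas.

## 4. Standard Solvers and Proper Natural Refinements of RES

We first define an extension of a formula based on a trace. We then determine what a standard solver does in one stage of the extension, and show that each stage forces the decisions of the next.

### 4.1 The Steered Trace Extension

Let $F$ have variable set $X$, with $|X|=n$, and let $\pi=(C_1,\dots,C_L)$ be a trace of $F$. We introduce two *guards* $r$ and $s$. For each $i\le L$, the variables of *stage $i$* are $a_i,b_i,c_i,d_i$ and a set $Z_i$ of *controls*. We take $|Z_i|=4$ for $i\ge2$ and $|Z_1|=K\ge4$, where $K=4$ except in Section 6. Put $Z_{L+1}=\emptyset$ and $Z_{>i}=\bigcup_{j>i}Z_j$.

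A clause $A\vee\neg r\vee\neg s$ with $A$ over $X$ is called *guarded*, and $A$ is its *body*.

**Definition 6.** The *steered trace extension* $ST(F,\pi)$ contains the guarded clause with body $A$ for every $A\in F$, the two *closing clauses*
$$a_L\vee b_L\vee r,\qquad a_L\vee b_L\vee s,$$
and the following clauses for each stage $i$:

$$
\begin{array}{lll}
(1) & \neg v\vee a_i & v\in Z_i\cup\{b_i,c_i,d_i\}\\[3pt]
(2) & \neg a_i\vee\neg Y\vee b_i & Y\subseteq Z_i,\ |Y|=2\\
    & \neg a_i\vee\neg Y\vee c_i & Y\subseteq Z_i,\ |Y|=3\\
    & \neg a_i\vee\neg Y\vee s & Y\subseteq Z_i,\ |Y|=4\\[3pt]
(3) & \neg a_i\vee z & z\in Z_{i+1}\\
    & \neg a_i\vee\neg b_i\vee z & z\in Z_{>i+1}\\[3pt]
(4) & \neg a_i\vee\neg c_i\vee r & \\
    & \neg a_i\vee\neg c_i\vee\neg\ell & \ell\in C_i\\[3pt]
(5) & \neg a_i\vee\neg b_i\vee\neg c_i\vee\neg Z_{>i}\vee s\vee e & e\in\{d_i,\neg d_i\}\\[3pt]
(6) & \neg a_i\vee\neg b_i\vee\neg Z_{>i}\vee c_i\vee e & e\in\{d_i,\neg d_i\}\\[3pt]
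(7) & \neg a_i\vee\neg Z_{i+1}\vee b_i\vee e & e\in\{d_i,\neg d_i\}.
\end{array}
$$

For $i>1$, every clause of stage $i$ contains the additional literal $a_{i-1}$.

The length of $ST(F,\pi)$ is $O(|F|+nL+L^2+K^4)$.

Informally, clauses (1) and (2) count the controls that have been set, so the order in which the solver picks them is irrelevant. The third decision falsifies $C_i$ and the fourth activates the guarded clauses, which causes a guarded subclause of $C_i$ to be learned. The pairs (5), (6), and (7) then cause three more conflicts before the heuristic is consulted again. These conflicts undo the decisions and bump the later controls.

**Lemma 1.** *$F$ is a restriction of $ST(F,\pi)$.*

*Proof.* Set both guards to TRUE and all stage variables to FALSE. Clauses (1) are satisfied by $\neg v$, clauses (2)–(7) by $\neg a_i$, and the closing clauses by the guards. The guarded clauses reduce to their bodies. □

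### 4.2 One Stage

**Definition 7.** A solver running on $ST(F,\pi)$ is *ready for stage $i$* if it is quiet at level zero and the following hold.

* The assigned variables are exactly those of stages $1,\dots,i-1$, and they are all FALSE.
* Every known learned clause is satisfied at level zero or is a guarded glue clause.
* Every clause of $F\cup\{C_1,\dots,C_{i-1}\}$ contains the body of a known guarded clause.

All initial clauses have at least two literals, so the solver starts out ready for stage 1. Write $W=X\cup\{r,s\}$.

**Lemma 2.** *Suppose that a standard solver is ready for stage $i$, and that each of its decisions before the next conflict sets a member of $Z_i$ to* TRUE*. Then after at most seven decisions it has conflicts I, II, III, and IV, of which I may be absent, with no quiet state between them. Outside stages $1,\dots,i$, these conflicts bump the variables shown in Table 1.*

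*If $i<L$, the solver is then ready for stage $i+1$, and the most recent value of every member of $Z_{i+1}$ is* TRUE*. If $i=L$, it then has a conflict at level zero.*

| Conflict | Clause rule | Analysis rule |
|---|---|---|
| I | a subset of $W$ | a subset of $W$ |
| II | $Z_{>i}$ | $Z_{>i}$ and a subset of $W$ |
| III | $Z_{i+1}$ | $Z_{>i}$ |
| IV | none | $Z_{i+1}$ |

Table 1: Variables outside stages $1,\dots,i$ that are bumped during stage $i$.

*Proof.* The clauses of earlier stages and the unguarded learned clauses are satisfied at level zero. Each clause of a stage $j>i$ contains $a_{j-1}$ and a literal on $a_j$, and each closing clause contains $a_L$ and $b_L$. In the run described below, up to conflict IV, $a_i$ is never FALSE, $b_i$ is assigned only while $a_i$ is TRUE, and no $a_j$ or $b_j$ with $j>i$ is assigned. By induction on the steps of the run, none of these clauses is unit or falsified during that time.

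We therefore need to follow only the clauses of stage $i$, the guarded clauses, and the newly learned clauses. We omit the literal $a_{i-1}$, which is false at level zero. Members of $Z_i$ occur only negatively in these clauses, so setting one to FALSE has no consequences.

*Levels 1 and 2.* The first decision implies $a_i$ by (1), and then all of $Z_{i+1}$ by (3). The second implies $b_i$ by (2), and then all of $Z_{>i+1}$ by (3). After each of these levels, every unsatisfied clause has two unassigned literals. In particular, the guarded clauses have $r$ and $s$ unassigned, and each unsatisfied clause among (5)–(7) has $d_i$ and one of $s,c_i,b_i$ unassigned. The solver is thus quiet after each level.

*Level 3.* The third decision implies $c_i$ by (2). Clauses (4) then imply $r$ and the negations of the literals of $C_i$. As long as $s$ is unassigned, the only other possible implication is $\neg s$, by a guarded clause whose body is contained in $C_i$. If such a clause is known, then $\neg s$ is implied at level 3, conflict I is absent, and we proceed to conflict II. Otherwise the solver becomes quiet.

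A restart in any of the quiet states so far leaves the solver ready for stage $i$ again. This happens at most once and wastes at most three decisions.

*Conflict I.* The fourth decision implies $s$ by (2). All clauses of stage $i$ are now satisfied, and the guarded clauses behave as their bodies do. Suppose that propagation reached a quiet state. Every known body would then have a true literal or two unassigned literals, and so would every clause of $F\cup\{C_1,\dots,C_{i-1}\}$. Since $C_i$ is falsified, this contradicts Definition 2. Hence there is a conflict on a guarded clause.

This clause contains $\neg s$. Every variable of $X$ assigned at level 4 comes after $s$ and has a guarded reason. The 1UIP computation therefore eliminates all such variables and stops at
$$C'\vee\neg r\vee\neg s,\qquad C'\subseteq C_i .$$
Only variables of $W$ are bumped. Minimization removes nothing, because the third decision reaches $r$ and the negation of each literal of $C'$ through $c_i$ alone. The clause lies on levels 3 and 4, so it is a glue clause. The solver jumps to level 3 and asserts $\neg s$.

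*Conflict II.* Whether or not conflict I occurred, $s$ is now FALSE at level 3, and its reason is a guarded clause with body contained in $C_i$. All guarded clauses are satisfied. The solver can still complete the implications of (4), set unused members of $Z_i$ to FALSE by (2), and assign $d_i$ by one clause of (5). Only the last of these falsifies a clause, namely the other clause of (5). This conflict must be declared before any quiet state is reached.

The falsified clause contains $\neg c_i$, and $c_i$ is the first implied literal of level 3. The analysis resolves on $d_i$, then on $s$, and then, using (4), on $r$ and the variables of the body. The 1UIP clause is
$$\neg a_i\vee\neg b_i\vee\neg c_i\vee\neg Z_{>i}.$$
The reasons of $a_i$ and $b_i$ contain decision variables that are absent from this clause, so minimization can remove only controls. The solver jumps to level 2 and asserts $\neg c_i$.

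*Conflict III.* Apart from setting unused members of $Z_i$ to FALSE, the only implication is on $d_i$, by one clause of (6). It falsifies the other. The analysis resolves on $d_i$, on $c_i$ using the clause just learned, and on $Z_{>i+1}$ using (3). Since (6) itself contains $\neg Z_{>i}$, the 1UIP clause is
$$\neg a_i\vee\neg b_i\vee\neg Z_{i+1}$$
however the previous clause was minimized. Again minimization can remove only controls. The solver jumps to level 1 and asserts $\neg b_i$.

*Conflict IV.* In the same way, the pair (7) produces a conflict. The analysis resolves on $d_i$, on $b_i$ using the clause just learned, and on $Z_{i+1}$ using (3). The solver learns $\neg a_i$ and jumps to level zero, where (1) sets the remaining variables of stage $i$ to FALSE.

Table 1 can be read off from these four derivations. The members of $Z_{i+1}$ were last assigned at level 1, to TRUE. The clauses learned in conflicts II–IV contain $\neg a_i$ and are satisfied. A guarded clause with body contained in $C_i$ is known, and no guarded clause can be deleted.

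If $i<L$, every unsatisfied clause has two unassigned literals, so the solver is ready for stage $i+1$. If $i=L$, then $C_L=\Lambda$ and the clause $\neg r\vee\neg s$ is known. The closing clauses have been reduced to $r$ and $s$, which gives a conflict at level zero. □

### 4.3 Steering the Heuristic

**Lemma 3.** *Let a standard solver use phase saving or have all initial phases* TRUE*. Suppose that it is ready for stage 1, that no unassigned variable has been bumped, and that each decision before the next conflict sets a member of $Z_1$ to* TRUE*. Then it refutes $ST(F,\pi)$ within $4L+1$ further conflicts and $7L$ further decisions.*

*Proof.* We show by induction that Lemma 2 applies to every stage. It applies to stage 1 by hypothesis. Suppose that it has applied to stages $1,\dots,i$, where $i<L$.

Let $z\in Z_{i+1}$, and let $y\notin Z_{i+1}$ be unassigned. We claim that $z$ dominates $y$. By Table 1, the latest bump of $z$ is in conflict III of stage $i$ under the clause rule, and in conflict IV of stage $i$ under the analysis rule. There are three cases.

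* If $y\in Z_{>i+1}$, every conflict that bumped $y$ also bumped $z$, and the latest one to bump $z$ did not bump $y$. Map each bump to the same conflict.
* If $y\in W$, map a bump in conflict I of any stage to conflict II of that stage. Under the analysis rule, also map a bump in conflict II to conflict III of that stage. All these images bump $z$, because $z\in Z_{>h}$ for every $h\le i$. None of them is its latest bump.
* Any other $y$ has never been bumped.

This proves the claim, which remains true until the next conflict. In each quiet state of stage $i+1$, at most three members of $Z_{i+1}$ are assigned. By (B2) the solver must pick another one. Its most recent value is TRUE, also after a restart, so the decision sets it to TRUE. Lemma 2 therefore applies to stage $i+1$.

Each stage uses at most four conflicts and seven decisions, and there is one final conflict. □

We can now state our main result.

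**Theorem 1.** *Let $F$ be unsatisfiable and let $R=\mathcal C_{\mathsf{RES}}(F)$. There is a formula $F'$ of length polynomial in $|F|$ and $R$, with four designated variables, such that:*

1. *$\mathcal C_S(F')\ge \mathcal C_S(F)$ for every natural proof system $S$.*
2. *Every standard solver whose initial order begins with the designated variables, and whose initial phases are* TRUE*, refutes $F'$ within $4R+1$ conflicts and $7R$ decisions.*

*In particular, for every $f(n)$-proper natural refinement $S$ of* RES *there are formulas $F'_n$ with $\mathcal C_S(F'_n)\ge f(n)\,T_n/5$, where $T_n$ is the largest number of conflicts that any such solver has on $F'_n$.*

*Proof.* Take a trace $\pi$ of length at most $R$, let $F'=ST(F,\pi)$, and designate $Z_1$. Part 1 follows from Lemma 1. By (B1), the decisions before the first conflict set members of $Z_1$ to TRUE, so Part 2 follows from Lemma 3. For a family $\{F_n\}$ witnessing that $S$ is $f(n)$-proper, we obtain
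$$\mathcal C_S(F'_n)\ \ge\ \mathcal C_S(F_n)\ \ge\ f(n)\,\mathcal C_{\mathsf{RES}}(F_n)\ \ge\ f(n)\,T_n/5.\qquad\square$$

**Corollary 1.** *For infinitely many $R$ there is a formula of length $R^{O(1)}$ that every standard solver, started as in Theorem 1, refutes within $4R+1$ conflicts, while its regular, Davis-Putnam, and tree-like refutations have size at least $2^{R/(\log R)^{O(1)}}$.*

*Proof.* Take a formula from Proposition 1 and keep only the clauses used by one shortest refutation. The result has length $O(R^2)$ and is no easier for regular resolution. Now apply Theorem 1. □

**Remark.** The term $L^2$ in the length of the extension allows one formula to serve all conflict-driven heuristics. For VSIDS with a fixed decay factor $\delta<1$ it can be avoided. Choose a constant $m$ with $\delta^{3m}/(1-\delta)<\delta$, and let the clauses of stage $i$ mention no controls beyond $Z_{i+m}$. Lemma 2 holds with the truncated sets. Scale the weight of the latest conflict to 1. The maps in Lemma 3, applied to the last $m$ stages, give $z$ a lead of at least $\delta$, while all older conflicts together weigh at most $\delta^{3m}/(1-\delta)$. The extension then has length linear in the total length of $F$ and $\pi$.

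## 5. Standard Solvers and General Resolution

Theorem 1 shows that no natural proof system weaker than RES can account for the runs of even one standard solver.

**Corollary 2.** *Fix a standard solver with initial phases* TRUE*, and let $S$ be a natural proof system. Suppose that, for every unsatisfiable $G$ and every initial order, $\mathcal C_S(G)$ is at most a fixed polynomial in $|G|$ and the number of conflicts the solver has on $G$. Then $\mathcal C_S(F)$ is at most polynomial in $|F|$ and $\mathcal C_{\mathsf{RES}}(F)$ for every unsatisfiable $F$.*

*Proof.* Apply the hypothesis to the formula $F'$ of Theorem 1, and use $\mathcal C_S(F)\le\mathcal C_S(F')$. □

Building $ST(F,\pi)$ requires knowing $\pi$. We now remove this dependence by having the solver read $\pi$ from its initial order.

**Definition 8.** The *universal extension* $U(F,L)$ is defined like $ST(F,\pi)$, except that the second line of (4) is replaced. For each stage $i$ and each literal $\ell$ over $X$, there are new variables $p=p_{i,\ell}$ and $q=q_{i,\ell}$, the stage clause
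$$\neg a_i\vee\neg c_i\vee\neg\ell\vee p\vee q$$
(again with $a_{i-1}$ added when $i>1$), and the three binary clauses
$$\neg p\vee q,\qquad \neg p\vee\neg q,\qquad p\vee\neg q .$$

**Lemma 4.** *$F$ is a restriction of $U(F,L)$, and the two formulas are equisatisfiable.*

*Proof.* Extend the restriction of Lemma 1 by setting every $p_{i,\ell}$ and $q_{i,\ell}$ to FALSE. This leaves $F$, so $U(F,L)$ is satisfiable if $F$ is.

Conversely, consider a model of $U(F,L)$. If some $a_i$ is true, take the least such $i$. Clauses (3), (7), and (6) force $b_i$, $c_i$, and all of $Z_{>i}$, after which (4) and (5) force $r$ and $s$. If no $a_i$ is true, then (1) makes $b_L$ false, and the closing clauses force $r$ and $s$. In both cases the model satisfies $F$. □

**Theorem 2.** *Let $F$ have $n\ge1$ variables. The formula $U(F,L)$ can be computed from $F$ and $L$ in time polynomial in $|F|$ and $L$, and it has the following properties.*

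1. *If $\mathcal C_{\mathsf{RES}}(F)\le L$, there is an initial order with which every standard solver with initial phases* TRUE *refutes $U(F,L)$ within $(n+4)L+1$ conflicts.*
2. *If a standard solver refutes $U(F,L)$ with $T$ conflicts from any initial state, then $\mathcal C_{\mathsf{RES}}(F)=O(nLT)$.*

*Proof.* The time bound is clear from the definition. For Part 1, take a trace $\pi=(C_1,\dots,C_L)$ of length exactly $L$. Put the variables $p_{i,\ell}$ with $\ell\in C_i$ first in the order, then $Z_1$, and then the rest.

When the solver sets one of these variables $p$ to TRUE, the clauses $\neg p\vee q$ and $\neg p\vee\neg q$ produce a conflict. The solver learns $\neg p$ and derives $\neg q$ at level zero. No other clause becomes unit, and no variable other than $p$ and $q$ is bumped. Rule (B1) therefore continues to apply. After at most $nL$ conflicts, all the selected pairs are FALSE at level zero.

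Simplified by these values, the formula consists of $ST(F,\pi)$ and the clauses of the unselected pairs. Each of the latter contains both variables of its pair. Such a clause cannot become unit or falsified unless the solver branches on that pair. It does not do so in stage 1, by (B1). It does not do so later, because the pair is never bumped and falls under the third case in the proof of Lemma 3. Lemmas 2 and 3 thus apply unchanged and give at most $4L+1$ further conflicts.

For Part 2, each learned clause, as well as the final empty clause, can be derived from known clauses by resolving on each variable at most once (Beame et al., 2004, Proposition 4). Since $U(F,L)$ has $O(nL)$ variables, it has a RES refutation of size $O(nLT)$. The claim follows from Lemma 4 and the fact that RES is natural. □

## 6. Random Initial States

Benchmarks are often shuffled by permuting their variables and flipping signs at random. For our model this amounts to choosing the initial order and phases uniformly. Enlarging $Z_1$ makes the separation survive this operation.

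**Theorem 3.** *Let $\pi$ be a trace of length $L$ for a formula $F$ with $n$ variables, let $0<\varepsilon<1$, and construct $ST(F,\pi)$ with $K=\lceil 20(n+8L)/\varepsilon\rceil$. Choose the initial order and the initial phases uniformly and independently. With probability at least $1-\varepsilon$, every standard solver with phase saving refutes $ST(F,\pi)$ from this initial state within $4L+1$ conflicts.*

*Proof.* There are $M\le n+8L$ variables outside $Z_1$. Call a member of $Z_1$ *live* if its initial phase is TRUE, and let $P$ be the number of live variables. By Chebyshev's inequality, $P<K/4$ with probability at most $4/K$.

Condition on phases with $P\ge K/4$, and consider the relative order of the live variables and the $M$ outside variables. The probability that an outside variable is among the first four is at most $4M/(P+M)\le16M/K$. Hence, except with probability at most $20M/K\le\varepsilon$, four live variables precede every variable outside $Z_1$.

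In that event, (B1) ensures that all decisions before the first conflict are on $Z_1$. These variables occur only negatively in the formula. A FALSE decision on one of them implies nothing, and the variable appears in no reason or falsified clause while that decision stands. Such a decision only inserts an otherwise empty level. Disregarding these levels, stage 1 proceeds as in Lemma 2 and ends with all of $Z_1$ FALSE at level zero. The induction in Lemma 3 then applies, since under phase saving it does not use the initial phases. □

Lemma 1 holds for every $K$, so the lower bounds in Theorem 1 and Corollary 1 also hold for these padded formulas.

## 7. Conclusion

The advantage of clause learning over proper natural refinements of resolution does not require ideal branching. In the model of Section 3, the same VSIDS and VMTF rules that can be led away from short proofs can be made to follow any given refutation, using about four conflicts per step. This holds with or without restarts, from a simple default initial state and, with phase saving and padding, from almost every initial state.

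These results concern extended formulas. They do not say that a standard solver simulates resolution on unchanged inputs, which would contradict the lower bounds of Vinyals (2020). The analysis also leaves out preprocessing, inprocessing, random decisions, and phase resets.

Several questions remain open. Can a standard solver beat regular resolution on a familiar combinatorial family that has no steering clauses? Does Theorem 1 hold for other learning schemes? The decision scheme, for instance, would learn clauses over the controls and so needs a different construction. Finally, is there a separation from regular resolution that holds from every initial state?
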